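# Per-Sample Clipping Rules Out Acceleration in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex losses that interpolate the data, Das et al. (2023) recommend running DP-SGD with a clip norm no larger than the smallest per-sample Lipschitz constant. Their guarantee takes order $\varphi^{-2}$ iterations, where $\varphi\asymp\sqrt{d\log(1/\delta)}/(n\varepsilon)$. If the average loss is $L$-smooth, an accelerated method that never clips takes order $\varphi^{-1/2}$. We determine how much of this gap can be closed. Let the clip norm $\tau$ lie below the largest Lipschitz constant by any fixed factor, and let $D$ bound the distance to a minimizer. In high dimension, every method that sees the data through noisy averages of clipped gradients needs $\min\{\varphi^{-2},LD/(\tau\varphi)\}^{1-o(1)}$ iterations. Plain DP-SGD attains this count, so momentum, adaptive step sizes and correlated noise give no polynomial speedup in the worst case.

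## 1. Introduction

Differentially private (DP) training usually relies on DP-SGD (Abadi et al., 2016). To minimize $f=\frac1n\sum_i f_i$, it shortens each per-sample gradient to length at most $\tau$, averages, and adds Gaussian noise proportional to $\tau$. The cost of $(\varepsilon,\delta)$-DP in dimension $d$ is measured by
$$\varphi:=\sqrt{\nu d\log(1/\delta)}\,/\,(n\varepsilon)<1,$$
where $\nu$ is an absolute constant.

Das et al. (2023) study the choice of $\tau$ when the per-sample Lipschitz constants range from $G_{\min}$ to $G$. For convex losses with a common minimizer within distance $D$, they prove a risk bound of $O(GD\varphi)$ for every $\tau\le G$. Their constant is best for $\tau\le G_{\min}$, which is the range they recommend (their Theorem 5.4 and Remark 5.6).

This bound takes $T\asymp\varphi^{-2}$ iterations. Their Section 7 lists that count as a limitation and attributes it to the absence of acceleration and the need to control the clipping bias. For smooth $f$ and $\tau=G$, order $\varphi^{-1/2}$ iterations suffice. *Can a small clip norm be combined with acceleration?*

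We show that in the worst case it cannot. Write
$$T_*:=\min\{\varphi^{-2},\ LD/(\tau\varphi)\}.$$
Our **main contributions** are as follows; see also Table 1.

**(a)** If $f$ is $L$-smooth, DP-SGD reaches risk $O(GD\varphi)$ in $O(T_*)$ iterations (Theorem 4.1). This is a short refinement of the existing analysis.

**(b)** For any fixed $\theta>0$, every method that clips at norms at most $\tau\le G/(1+\theta)$ needs $T_*^{1-o(1)}$ iterations (Theorem 5.1). The method may be randomized, use unlimited computation and vary its clip norm. The hard instance has $G_{\min}=\tau$, so the result covers the whole recommended range. It has two consequences:

- The optimal exponent of $1/\varphi$ jumps from $1/2$ to $1$ as soon as $\tau/G$ is a constant below one.
- For $\tau\le LD\varphi$, the count $\varphi^{-2}$ of Das et al. is optimal up to a subpolynomial factor, although $f$ is smooth.

**Table 1.** Iterations needed for risk $O(GD\varphi)$ under Assumption 3.1, with $G\le LD$ and large batches.

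| Reference | Clip norm | Method | Iterations |
|---|---|---|---|
| Das et al. (2023) | $\tau\le G$ | DP-SGD | $O(\varphi^{-2})$ |
| Lan (2012) | $\tau=G$ | Accelerated | $O(\sqrt{LD/(G\varphi)})$ |
| **Theorem 4.1** | $\tau\le G$ | DP-SGD | $O(T_*)$ |
| **Theorem 5.1** | $\tau\le G/(1+\theta)$ | Any clipped method | at least $T_*^{1-o(1)}$ |

## 2. Related Work

**Clipping Bias:** Song et al. (2021) show that clipped gradients of a scalar generalized linear model are gradients of a convex surrogate, and that this can fail for other losses. Koloskova et al. (2023) give tight bounds on the error floor caused by clipping. Khah et al. (2025) give high-probability guarantees at arbitrary clip norms. In our setting interpolation removes the floor, and the question is the speed of convergence.

**Complexity of Private Optimization:** Lowy and Razaviyayn (2022) combine acceleration with a clip norm large enough to make the bias small. Choquette-Choo et al. (2024) accelerate using gradient differences. Asi et al. (2022) study sample complexity under interpolation. Menart and Nikolov (2025) bound the number of per-sample gradient evaluations from below. For smooth losses, attainable accuracies and $\varepsilon\le1$, their bound is $\tilde O(n)$, so it does not force polynomially many full-batch iterations.

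**Acceleration with Inexact Gradients:** Devolder et al. (2014) study error accumulation under additive inexactness, and Gaucher et al. (2026) discuss acceleration under relative error. The closest lower bound we know is by Vasin and Gasnikov (2026). They use quadratics to show that a fixed relative error rules out the rate $O(1/T^2)$. Their error is chosen by an adversary. Ours must arise from clipping fixed convex losses, and it forces the unaccelerated exponent however close $\tau/G$ is to one.

**Lower Bound Techniques:** We use the classical idea of revealing one coordinate per query (Nesterov, 2004), together with a random rotation (Woodworth and Srebro, 2016; Carmon et al., 2020). To our knowledge, the multiscale construction and its realization by clipping are new.

## 3. Preliminaries

**Notation:** Norms are Euclidean, $\operatorname{clip}(g,\tau)=\tau g/\max\{\tau,\|g\|\}$, and $\partial_v$ is the derivative along $v$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We put $E_t=\operatorname{span}(e_1,\dots,e_t)$. The one-sided Huber function is
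$$H(s)=\int_0^{s}\min\{1,\max\{a,0\}\}\,da.$$

**Problem Setting:** The domain is $\mathcal W=\{w\in\mathbb R^d:\|w\|\le R\}$, for any $R\ge D$.

**Assumption 3.1 (Smooth Average and Interpolation).** Each $f_i$ is convex and differentiable on $\mathbb R^d$, and $G_i:=\sup_{\mathcal W}\|\nabla f_i\|\le G$. The average $f$ is $L$-smooth. Some $w^*$ with $\|w^*\|\le D$ satisfies $\nabla f_i(w^*)=0$ for all $i$.

As in the smooth setting of Das et al., smoothness is required only of the average.

**Definition 3.2 ($\tau$-Clipped Method).** At each step $t=0,\dots,T-1$, the method chooses $w_t\in\mathcal W$ and $\tau_t\in(0,\tau]$ from its earlier observations and a random seed. It observes
$$g_t=\frac1b\sum_{i\in\mathcal S_t}\operatorname{clip}(\nabla f_i(w_t),\tau_t)+\zeta_t,\qquad \zeta_t\sim\mathcal N\Big(0,\frac{T\varphi^2\tau_t^2}{d}I_d\Big).$$
The batch $\mathcal S_t$ contains each index independently with probability $b/n$. Finally, the method outputs any $w_T\in\mathcal W$. Its optimization risk is $\mathrm{OR}(T)=\mathbb E f(w_T)-f(w^*)$.

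This is the noise level of Das et al. (their Theorem 3.4), whose privacy guarantee requires $b\gtrsim n\sqrt{\varepsilon/T}$. DP-SGD starts at $0$, fixes $\tau_t=\tau$, takes projected steps along $-\eta g_t$, and returns a uniformly random iterate.

## 4. Convergence of DP-SGD under a Smooth Average

Define
$$\mathcal R(T):=\min\Big\{LD^2,\ \frac G\tau\cdot\frac{LD^2}{T},\ \frac{GD}{\sqrt T}\Big\}.$$

**Theorem 4.1 (Upper Bound).** Under Assumption 3.1, for every $\tau\in(0,G]$, DP-SGD with a suitable constant learning rate satisfies
$$\mathrm{OR}(T)\le \mathcal R(T)+2GD\sqrt{\varphi^2+1/(bT)}.$$

The proof is in Appendix A.

## 5. Lower Bound for All Clipped Methods

**Theorem 5.1 (Lower Bound).** Let $T\ge1$, $\theta\in(0,1]$, $\varphi\in(0,1)$, $L,D,\tau>0$, $R\ge D$ and $G\ge(1+\theta)\tau$. Put
$$\Gamma=\big(\theta^{-1}\log(T+16)\big)^{C\log\log(T+16)},$$
where $C$ is an absolute constant. There is a threshold $d_0$, polynomial in $T$, $\Gamma$, $1/\varphi$, $R/D$ and $1+G/(LD)$, with the following property.

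If $d\ge d_0$ and $n\ge b\ge d_0$, then for every $\tau$-clipped method there are losses satisfying Assumption 3.1, with $\min_iG_i=\tau$, on which
$$\mathrm{OR}(T)\ge \mathcal R(T)/\Gamma .$$

For fixed $\theta$ we have $\Gamma=T^{o(1)}$. For fixed $\varphi,\varepsilon,\delta,T$, the privacy requirement on $b$ already implies $b\ge d_0$ once $d$ is large.

**Corollary 5.2 (Iteration Complexity).** Fix $\theta\in(0,1]$ and $C'\ge4$. Let $(1+\theta)\tau\le G\le LD$, and let $d$ and $b$ be sufficiently large. As $\varphi\to0$, the least $T$ for which a $\tau$-clipped method guarantees risk $C'GD\varphi$ lies between $T_*^{1-o(1)}$ and $\lceil T_*\rceil$.

*Proof.* Here $\mathcal R(T)=GD\min\{LD/(\tau T),T^{-1/2}\}$ and $T_*\ge1/\varphi$. Theorem 4.1 with $b\ge\varphi^{-2}$ gives the upper bound. Theorem 5.1 gives $T\ge T_*/(C'\Gamma)^2$, and $\Gamma\le T_*^{o(1)}$ for $T\le T_*$. ∎

**Remark 5.3 (Comparison with Accelerated Rates).** With unbiased gradients of variance $s^2$, the method of Lan (2012) has risk $O(LD^2/T^2+sD/\sqrt T)$. At $\tau=G$ nothing is clipped, which gives the second row of Table 1. That guarantee applies to our hard instances too.

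**Remark 5.4 (Role of the Noise).** The bound $\mathcal R(T)/\Gamma$ does not depend on $\varphi$, which the proof treats as a free parameter. It therefore holds at arbitrarily small positive noise levels. It also covers Gaussian noise correlated across iterations by a fixed positive definite matrix, because a method can simulate such noise from weaker independent noise.

**Regarding the proof of Theorem 5.1:** Clipping reweights the per-sample gradients, with weights that depend on the query. The main step shows that weights close to one are enough to hide the minimizer.

**Proposition 5.5 (Hiding by Small Reweightings).** Let $T\ge1$ and $\theta\in(0,1]$. There exist

- an integer $K\in(T,2T]$ and a number $1\le\Lambda\le(\theta^{-1}\log(T+16))^{O(\log\log(T+16))}$,
- a point $x^*\in\mathbb R^K$ with $x^*_K=\sqrt K$ and $\|x^*\|^2\le\Lambda K$,
- a random function $h:\mathbb R^K\to[0,\infty)$ with finitely many outcomes,

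such that the following hold with $r:=\theta/(64\Lambda K^4)$.

**(i)** Every outcome is convex, $\Lambda$-Lipschitz and $\Lambda$-smooth, and $h(x^*)=0$.

**(ii)** If $0\le t<T$ and $|x_j|\le r$ for all $j>t$, there are weights $c_h\in[1-\theta/8,1+\theta/8]$ with
$$\mathbb E[c_h\nabla h(x)]-e_K/\sqrt K\in E_{t+1}.$$

To use this, add a loss with gradient $-e_K/\sqrt K$. It stays of order one until the last coordinate is found, while the reweighted gradient reveals only one coordinate per query. Up to powers of $\Lambda$, we have $L\approx1$ and $D^2\approx T$, so the risk is about $LD^2/T$.

The function $h$ is a soft maximum of total variations over a tree of intervals. At each level, only one interval straddles the boundary between known and unknown coordinates. Each interval carries a random sign, and slightly favoring one value of that sign cancels what the interval would reveal. The signs barely affect the soft maximum, because a large increment is dominated by a term at the next finer level.

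Appendix B proves the proposition. Appendix C makes clipping produce the required weights. Appendix D handles randomized methods and mini-batches.

## 6. Limitations

The constants in $\Gamma$ and $d_0$ are large, so the result is asymptotic, and the factor $T^{o(1)}$ remains undetermined. Queries lie in a ball of arbitrary but finite radius. Methods that clip other quantities, such as gradient differences or preconditioned gradients, are outside Definition 3.2.

Individual losses in our instance can have much larger curvature than their average. We do not determine the complexity when every $f_i$ is $L$-smooth, or for softmax regression in particular.

## 7. Conclusion

Under interpolation, a small clip norm preserves the risk guarantee of DP-SGD but changes its iteration complexity. Smoothness of the average lowers the count of Das et al. from $\varphi^{-2}$ to $\min\{\varphi^{-2},LD/(\tau\varphi)\}$. No processing of the clipped averages lowers it by a further polynomial factor.

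# Appendix

## A. Proof of Theorem 4.1

We add cocoercivity to the argument of Das et al. Let
$$F_t=\frac1n\sum_i\operatorname{clip}(\nabla f_i(w_t),\tau)=\frac1n\sum_ic_i\nabla f_i(w_t),\qquad c_i\in[\tau/G,1].$$
By convexity and interpolation,
$$\Delta_t:=\langle F_t,w_t-w^*\rangle\ge(\tau/G)\,(f(w_t)-f(w^*)).\tag{1}$$

Freeze the weights. Both $f_c=\frac1n\sum_ic_if_i$ and $f-f_c$ are convex, so $f_c$ is $L$-smooth. Since $\nabla f_c(w^*)=0$, cocoercivity gives $\|F_t\|^2\le L\Delta_t$.

The vector $g_t$ has conditional mean $F_t$ and variance at most $s^2:=\tau^2(1/b+T\varphi^2)$. Expanding $\|w_{t+1}-w^*\|^2$ and summing gives
$$\bar\Delta:=\frac1T\sum_t\mathbb E\Delta_t\le\frac{D^2}{2\eta T}+\frac\eta2\Big(s^2+\frac1T\sum_t\mathbb E\|F_t\|^2\Big).$$
Using $\|F_t\|\le\tau$ and optimizing $\eta$ yields $\bar\Delta\le D(\tau+s)/\sqrt T$. Using $\|F_t\|^2\le L\Delta_t$ and $\eta=\min\{1/L,D/(s\sqrt T)\}$ yields $\bar\Delta\le LD^2/T+2Ds/\sqrt T$. By (1), these give the last two terms of $\mathcal R(T)$. The choice $\eta=0$ gives the first. ∎

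## B. Proof of Proposition 5.5

### B.1. Construction

Set $B_0=1$. While $B_{l-1}\le T$, set
$$k_l=\min\{2B_{l-1},\lceil (T+1)/B_{l-1}\rceil\},\qquad B_l=k_lB_{l-1}.$$
Let $m$ be the last index and $K=B_m$. Then $T<K\le2T$ and $k_l\ge2$. Since $B_l=2B_{l-1}^2$ for $l<m$, we have $m=O(\log\log(T+16))$.

The nodes of level $l$ are the intervals $[(a-1)B_l,aB_l]\subseteq[0,K]$ with $a$ an integer. They form a tree. We write $J\prec I$ if $J$ is a child of $I$, and $J^+$ for the parent of $J$. Nodes of positive level are *inner*; there are fewer than $K$ of them.

For $1\le j\le K$, put $x_j^*=\sqrt{B_l}$, where $l$ is the largest level such that $B_l$ divides $j$. Then $x_K^*=\sqrt K$ and $\|x^*\|^2\le(m+1)K$. Define
$$y_0=0,\qquad y_j=1-x_j/x_j^*,\qquad \mu_{[i,j]}=y_j-y_i .$$
These affine functions vanish at $x^*$, and $\mu_I=\sum_{J\prec I}\mu_J$. If $I$ has level $l$, the endpoints of its children are multiples of $B_{l-1}$. Hence, for unit $v$,
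$$\sum_{J\prec I}(\partial_v\mu_J)^2\le4/B_{l-1}\le8/k_l.\tag{2}$$

Choose
$$\beta=\frac{34m}\theta,\qquad p=\lceil C_0\log^2(2K/\theta)\rceil,\qquad u=\frac1{100p\beta},$$
$$\lambda=\frac{2p\beta^2}{u^2},\qquad\Lambda=\lambda^{2m+1},\qquad\iota=4K2^{-p}.$$
Since $\lambda\le(\theta^{-1}\log(T+16))^{O(1)}$, the stated bound on $\Lambda$ holds. Also $\log\Lambda=O(m\log(2C_0K/\theta))$ and $m\le\log_2K$. A large absolute constant $C_0$ therefore ensures
$$p>2,\qquad K\le2^p,\qquad \Lambda\iota\le\theta/(128K^3).\tag{3}$$

For an inner node $I$ of level $l$, let
$$\lambda_I=\lambda^{m+1-l},\qquad \eta_I=\frac1{k_l\lambda_I},\qquad\psi_I(a)=\sqrt{a^2+\eta_I^2}-\eta_I.$$
Draw independent uniform signs $\omega_1,\dots,\omega_K$, and a sign $\sigma_J$ for each inner node $J$. Put $\sigma_J=0$ for leaves. Define
$$V_I=\lambda_I\sum_{J\prec I}\psi_I(\mu_J),\qquad A_I=V_I+\beta\lambda_I\sum_{J\prec I}\sigma_J\mu_J,$$
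$$N(A)=\Big(1+\sum_{I\text{ inner}}(A_I)_+^p\Big)^{1/p},\qquad S=N(A)-1-y_K+\frac1{K^2}\sum_j\omega_jy_j,\qquad h=H(S).$$

### B.2. Proof of (i)

Each $A_I$ is convex, and $N$ and $H$ are convex and nondecreasing. So $h$ is convex and nonnegative. At $x^*$ we have $S=0$, hence $h(x^*)=0$.

The partial derivatives of $N$ are $\pi_I(A)=((A_I)_+/N(A))^{p-1}\in[0,1]$. Hölder's inequality and $K^{1/p}\le2$ give $\sum_I\pi_I\le2$. They also give
$$\nabla^2N[a,a]\le p\sum_I\big((A_I)_+/N\big)^{p-2}a_I^2\le4p\|a\|_\infty^2.$$
From (2), $|\psi_I'|\le1$ and $\psi_I''\le k_l\lambda_I$, we obtain $\|\nabla A_I\|\le6\beta\lambda^m$ and $\|\nabla^2A_I\|\le8\lambda^{2m}$. Thus
$$\|\nabla S\|\le14\beta\lambda^m\le\Lambda,\qquad\|\nabla^2S\|\le160p\beta^2\lambda^{2m}.$$
The function $H$ is 1-Lipschitz and 1-smooth. So $h$ is $\Lambda$-Lipschitz, and its smoothness constant is at most $356p\beta^2\lambda^{2m}\le\Lambda$.

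### B.3. Proof of (ii)

Call the given point $x'$, and let $x$ be obtained by zeroing its coordinates beyond $t$. Until Step 3, everything is evaluated at $x$, where $y_j=1$ for all $j\ge t+1$.

**Step 1: the signs barely change $\pi$.** Let
$$M=\max_{I\text{ inner}}\lambda_I\sum_{J\prec I}|\mu_J|.$$
The root gives $M\ge\lambda|y_K|=\lambda$. If $J\prec I$ is inner, then $\lambda_I|\mu_J|=\lambda_J|\mu_J|/\lambda\le M/\lambda$. Therefore
$$\sum_{J\prec I}(\lambda_I\sigma_J\mu_J)^2\le M^2/\lambda.$$
Let $\mathcal G$ be the event $\|A-V\|_\infty\le uM$. By Hoeffding's inequality,
$$\Pr(\mathcal G^c)\le2K\exp\big(-u^2\lambda/(2\beta^2)\big)=2Ke^{-p}\le\iota/2.$$

We have $N(V)\ge\max_IV_I\ge M-1\ge M/2$. On $\mathcal G$, also $|N(A)-N(V)|\le2uM$. So the ratios $(A_I)_+/N(A)$ and $V_I/N(V)$ differ by at most $6u$. There are two cases on $\mathcal G$:

- If $V_I/N(V)\ge1/4$, then $|\pi_I(A)/\pi_I(V)-1|\le e^{24up}-1\le1/(2\beta)$.
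- Otherwise both ratios are at most $1/2$, and both values of $\pi_I$ are at most $2^{1-p}\le\iota/2$.

It follows that
$$\mathbb E|\pi_I(A)-\pi_I(V)|\le\pi_I(V)/(2\beta)+\iota.\tag{4}$$

Summing leaf increments gives $\|y\|_\infty\le KM/\lambda$. Hence on $\mathcal G$,
$$S\ge(M-1-uM)-2-M/\lambda\ge1,\quad\text{so}\quad\nabla h=\nabla S.\tag{5}$$

**Step 2: in unknown directions, the spread dominates the mean.** Fix a unit vector $v\perp E_{t+1}$, and let $X=\partial_vS$. Summing over non-root nodes,
$$X=\frac{v_K}{\sqrt K}-\frac1{K^2}\sum_j\frac{\omega_jv_j}{x_j^*}+\sum_J\pi_{J^+}(A)\,\lambda_{J^+}\big(\psi_{J^+}'(\mu_J)+\beta\sigma_J\big)\partial_v\mu_J.$$
Each node $J=[i,j]$ is of one of three kinds.

- *Past:* $j\le t+1$. Then $\partial_v\mu_J=0$.
- *Future:* $i\ge t+1$. Then $\mu_J=0$, so $\psi'_{J^+}(\mu_J)=0$ and $A$ does not depend on $\sigma_J$. Its term averages to zero over $\sigma_J$.
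- *Current:* $i<t+1<j$. Such a node is inner, and each level has at most one.

For current non-root $J$, define the deterministic number $a_J=\pi_{J^+}(V)\lambda_{J^+}\partial_v\mu_J$. Let $a=\max_J|a_J|$, with $a=0$ if there is no such node. Averaging $X$ over $\omega$ and the future signs leaves
$$\frac{v_K}{\sqrt K}+\beta\sum_{J\text{ current}}a_J\sigma_J+Y.$$
Here $Y$ collects the terms $a_J\psi'_{J^+}(\mu_J)$ and the error from replacing $\pi(A)$ by $\pi(V)$. By (4), $1+\beta\le2\beta$ and $|\partial_v\mu_J|\le2$,
$$\mathbb E|Y|\le2\sum_J|a_J|+4m\beta\lambda^m\iota\le2ma+\Lambda\iota.$$
In particular, $|\mathbb EX-v_K/\sqrt K|\le2ma+\Lambda\iota$.

Correlating $X$ with the sign $\sigma_J$ for which $|a_J|=a$ gives
$$\mathbb E|X|\ge(\beta-2m)a-\Lambda\iota.$$
Correlating with the sign $\omega_j$ for which $|v_j|$ is largest gives $\mathbb E|X|\ge|v_j|/(K^2x_j^*)\ge K^{-3}$. Average these two bounds and use $\theta(\beta-2m)/16\ge2m$. This yields
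$$\Phi(X):=\frac\theta8\mathbb E|X|-\Big|\mathbb EX-\frac{v_K}{\sqrt K}\Big|\ge\frac\theta{16K^3}-2\Lambda\iota.$$

**Step 3: choosing the weights.** Let $X'=\partial_vh(x')$. By (5) and smoothness, $\mathbb E|X'-X|\le\Lambda\iota+\Lambda r\sqrt K$. The functional $\Phi$ is 2-Lipschitz in $L^1$. So (3) and the choice of $r$ give
$$\Phi(X')\ge\frac\theta{16K^3}-4\Lambda\iota-2\Lambda r\sqrt K\ge0.$$

As the weights range over $[1-\theta/8,1+\theta/8]$, the projections of $\mathbb E[c_h\nabla h(x')]$ onto $E_{t+1}^\perp$ form a compact convex set. Its support function at $v$ is
$$\mathbb EX'+\tfrac\theta8\mathbb E|X'|\ge v_K/\sqrt K.$$
This holds for every unit $v\in E_{t+1}^\perp$, and $e_K\in E_{t+1}^\perp$ because $t+1<K$. By the separating hyperplane theorem, the set contains $e_K/\sqrt K$. ∎

## C. Realizing the Weights by Clipping

One extra coordinate lets us prescribe the length of a gradient, and hence its clipping factor.

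**Lemma C.1.** Let $R\ge\max\{1,\|x^*\|\}$ and $0<\xi\le\theta/5$. Let $\ell:\mathbb R^K\to[0,\infty)$ be convex, $(\theta/4)$-Lipschitz and 1-smooth, with $\ell(x^*)=0$. Let $c:\mathbb R^K\to[1-\theta/8,1+\theta/8]$ be $M_c$-Lipschitz.

There is a number $P\ge1$, depending only and polynomially on $K,R,M_c,1/\xi$, and a convex differentiable function $\tilde\ell(x,z)$ on $\mathbb R^K\times\mathbb R$, such that:

**(i)** $\tilde\ell\ge0=\tilde\ell(x^*,0)$, $\|\nabla\tilde\ell\|\le1+\theta$, and $\partial_z\tilde\ell(0,1)\ge1$.

**(ii)** $\nabla_x\tilde\ell$ is 3-Lipschitz in $x$ and $P$-Lipschitz in $z$. The derivative $\partial_z\tilde\ell$ is $P$-Lipschitz in each argument.

**(iii)** If $\|x\|\le R$, $\|x-x^*\|\ge1$ and $0<\tau'\le1$, then the $x$-part of $\operatorname{clip}(\nabla\tilde\ell(x,z),\tau')/\tau'$ is within $6\xi+P|z|$ of $c(x)\nabla\ell(x)/(1+\theta/8)$.

*Proof.* Put
$$\gamma=(1+\theta/8)/c\in[1,1+\theta/3],\qquad\chi_0=\sqrt{\gamma^2-\|\nabla\ell\|^2}.$$
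Since $\chi_0\ge0.9$, it is $O(M_c+1)$-Lipschitz. Convolve it with a Gaussian whose width is a small constant times $\xi/((M_c+1)\sqrt K)$. Then multiply by a smooth cutoff with values in $[0,1]$ that equals one on the region in (iii), and vanishes near $x^*$ and for $\|x\|\ge2R$.

The result is a $C^2$ function $\chi$ with values in $[0,1+\theta/3]$. It satisfies $|\chi-\chi_0|\le\xi$ on that region, and $\|\nabla\chi\|,\|\nabla^2\chi\|\le P_1$ for a polynomially bounded $P_1\ge1$. Set
$$\Psi(x)=\sqrt{1+\|x-x^*\|^2}-1,\qquad\rho=\frac{\xi}{4P_1^2(1+9R^2)^{3/2}},\qquad P=\frac2\rho,$$
$$\tilde\ell(x,z)=\ell(x)+\max_{|a|\le1+\theta/3}\Big\{\xi\Psi(x)+az-\frac\rho2(a-\chi(x))^2\Big\}.$$

For fixed $a$, the Hessian of the last term has norm at most $4\rho P_1^2$ and vanishes for $\|x\|>2R$. On $\|x\|\le2R$ we have $\nabla^2\Psi\succeq(1+9R^2)^{-3/2}I$. So every function in the maximum is convex, and so is $\tilde\ell$.

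The unique maximizer $a^*$ is $\chi(x)+z/\rho$, truncated to the allowed interval. By Danskin's theorem,
$$\nabla\tilde\ell=\big(\nabla\ell+\xi\nabla\Psi+\rho(a^*-\chi)\nabla\chi,\ a^*\big).$$
This vector has norm at most $\theta/4+2\xi+1+\theta/3\le1+\theta$. Both it and $\tilde\ell$ vanish at $(x^*,0)$, and $a^*=1+\theta/3$ at $z=1$. This proves (i).

The first component is $(1+2\xi)$-Lipschitz in $x$ and $P_1$-Lipschitz in $z$. The corresponding constants for $a^*$ are $P_1$ and $1/\rho$. This proves (ii).

For (iii), let $g=\nabla\tilde\ell$ and $g_0=(\nabla\ell,\chi_0)$. Then $\|g-g_0\|\le3\xi+|z|/\rho$ and $\|g_0\|=\gamma\ge1\ge\tau'$. So $\max\{\tau',\|g\|\}$ is within $\|g-g_0\|$ of $\gamma$, and
$$\Big\|\frac g{\max\{\tau',\|g\|\}}-\frac{g_0}\gamma\Big\|\le2\|g-g_0\|\le6\xi+P|z|.\qquad∎$$

## D. Proof of Theorem 5.1

Take $K,\Lambda,x^*,h,r$ from Proposition 5.5. The claim is invariant under rescaling the variable and the losses, so assume $\tau=1$ and $D=\|x^*\|$. Then $2\le D^2\le\Lambda K\le2\Lambda T$. Below, "polynomial" refers to the parameters listed in the theorem. Put
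$$\xi=\frac{r\varphi}{100R},\qquad q=\frac1{16}\min\Big\{1,L,\frac{LK}G\Big\},\qquad\kappa=\frac{q\theta}{4\Lambda(1+\theta/8)}.$$
Comparing the three terms of $\mathcal R(T)$ with those of $q$ gives
$$\mathcal R(T)\le32\Lambda qG.\tag{6}$$
Call $x$ *$t$-supported* if $|x_j|\le r/2$ for all $j>t$.

### D.1. Lipschitz weights

Consider the grid $(\xi/K)\mathbb Z^K$. At each grid point, take the weights of Proposition 5.5(ii) for the least admissible $t$, or $c_h=1$ if there is none. Extend them by multilinear interpolation. Each resulting function $c_h(x)$ is $(K^{3/2}/\xi)$-Lipschitz.

Let $x$ be $t$-supported, with $t<T$. The vertices of its grid cell lie within distance $\xi\le r/2$ of $x$, so $t$ is admissible for all of them. By smoothness of $h$,
$$\operatorname{dist}\big(\mathbb E[c_h(x)\nabla h(x)]-e_K/\sqrt K,\ E_{t+1}\big)\le2\Lambda\xi.\tag{7}$$
Apply Lemma C.1 to $\ell_h=\theta h/(4\Lambda)$ and $c_h$. This gives functions $\tilde\ell_h$ with a common constant $P$.

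### D.2. The dataset

Add variables $z\in\mathbb R^{n_0}$, with $n_0$ polynomial and large enough that
$$\epsilon_0:=\sqrt{2/n_0}\le\min\{\xi,L\}/(10PR).$$
For $n\ge n_0$, assign each sample $i$ a coordinate $z_{(i)}$, using each coordinate at most $2n/n_0$ times. This gives the following inequality and its adjoint:
$$\Big(\frac1n\sum_iz_{(i)}^2\Big)^{1/2}\le\epsilon_0\|z\|,\qquad\Big\|\frac1n\sum_ia_ie_{(i)}\Big\|\le\epsilon_0\Big(\frac1n\sum_ia_i^2\Big)^{1/2}.\tag{8}$$

Draw the samples independently from the following table, with a fresh $h$ for each light sample.

| Type | Probability | Loss $f_i(x,z)$ | Ideal vector $m_i(x)$ |
|---|---|---|---|
| Light | $q$ | $\tilde\ell_h(x,z_{(i)})$ | $c_h(x)\nabla\ell_h(x)/(1+\theta/8)$ |
| Heavy | $\kappa/\sqrt K$ | $\frac12G\sqrt K\,H(2-2x_K/\sqrt K)$ | $-e_K$ |
| Idle | the remainder | $H(z_{(i)})$ | $0$ |

The vectors $m_i$ have norm at most one and polynomial Lipschitz constants. Apply Hoeffding's inequality to the type counts, and coordinatewise on a net of the $K$-dimensional ball of radius $R$. For $n$ above a polynomial threshold, some realization has both of these properties:

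- each type count is within a factor of two of its mean;
- $\|\frac1n\sum_im_i(x)-\mathbb Em_1(x)\|\le\xi$ whenever $\|x\|\le R$.

Fix such a realization.

**Assumption 3.1 holds.** All losses are convex and nonnegative, and they vanish at $(x^*,0)$. Their Lipschitz constants lie in $[1,1+\theta]$ for light samples, equal $G$ for heavy samples, and equal $1$ for idle samples. Thus $\min_iG_i=\tau$.

Heavy losses are $(2G/\sqrt K)$-smooth and make up at most a $q/(2\sqrt K)$ fraction of the data. So $\nabla_xf$ is $(6q+qG/K)$-Lipschitz in $x$. By (8) and Lemma C.1(ii), each of the other three blocks contributes at most $P\epsilon_0$. The smoothness constant of $f$ is therefore at most $7L/16+3L/10\le L$.

**Supported points have large risk.** Let $x$ be $t$-supported, with $t\le T$. Then $|x_K|\le r/2$, so $\|x-x^*\|\ge1$. Every heavy loss has gradient $-Ge_K$ and value at least $G\sqrt K/4$. Hence
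$$f(x,z)\ge\frac{\kappa G}8\ge\frac{q\theta G}{36\Lambda}.\tag{9}$$

**Supported points reveal almost nothing beyond the next coordinate.** Suppose also that $t<T$ and $\|(x,z)\|\le R$. For $\tau'\in(0,1]$, let
$$F=\frac1{n\tau'}\sum_i\operatorname{clip}(\nabla f_i(x,z),\tau').$$
By (8), the $z$-part of $F$ has norm at most $\epsilon_0$. By (8) and Lemma C.1(iii), its $x$-part is within $6\xi+P\epsilon_0R$ of $\frac1n\sum_im_i(x)$.

The mean $\mathbb Em_1(x)$ is $\kappa$ times the vector in (7), so it is within $\xi$ of $E_{t+1}$. Adding the errors gives
$$\operatorname{dist}(F,\ E_{t+1}\times\{0\})\le9\xi.\tag{10}$$

### D.3. Hiding the coordinates

Let $d\ge2(n_0+K)$ and write $w=(w',z)\in\mathbb R^{d-n_0}\times\mathbb R^{n_0}$. Draw uniformly random orthonormal columns $U_1,\dots,U_K\in\mathbb R^{d-n_0}$, and use the losses $f_i(U^\top w',z)$. The properties above are preserved. We regard $Ua$ as a vector of $\mathbb R^d$ with zero $z$-part.

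Say that a run *escapes* if $U^\top w_t'$ fails to be $t$-supported for some $t\le T$. Stop the run at the first such time. We show that escape has probability at most $1/2$. Put $Z=dr^2/(32R^2)$.

For each $t<T$, fix a $\xi$-net of the unit ball of $E_{t+1}$ with at most $(3/\xi)^K$ points. Let $F_t$ be the value of $F$ at the query $(w_t,\tau_t)$. Let $a_t$ be the net point minimizing $\|F_t-Ua_t\|$. Before escape, this distance is at most $10\xi$, by (10) and $\|F_t\|\le1$.

Define an *ideal run* by replacing the normalized observation $g_t/\tau_t$ with
$$Ua_t+\mathcal N\big(0,(T\varphi^2/d)I_d\big).$$

**Ideal runs rarely escape.** Fix the seed, the Gaussian noise and a sequence of net points $(a_s)_{s<T}$. Feed the method the corresponding observations. Since $a_s\in E_{s+1}$, the point $w_t$ depends on $U$ only through $U_1,\dots,U_t$.

Given these columns, each $U_j$ with $j>t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound gives
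$$\Pr\big(|\langle U_j,w'_t\rangle|>r/2\big)\le2e^{-dr^2/(16R^2)}=2e^{-2Z}.$$
Until it stops, an ideal run agrees with one of these fixed-sequence runs. A union bound over sequences, $t$ and $j$ bounds its escape probability by
$$2K(T+1)(3/\xi)^{KT}e^{-2Z}.$$
For $d$ above a polynomial threshold, this is at most $e^{-Z}$, and $Z\ge3$.

**Comparing real and ideal runs.** Consider the joint laws of $U$, the seed, the batches and the stopped observations. Given the past and the current batch, the two normalized observations are Gaussian with the same covariance $(T\varphi^2/d)I_d$.

The normalized batch average has mean $F_t$ and variance at most $1/b$. So the expected squared distance between the two Gaussian means is at most $100\xi^2+1/b$. For $b\ge\xi^{-2}$, the chain rule gives
$$\mathrm{KL}(\text{real}\,\|\,\text{ideal})\le T\cdot\frac{101\xi^2}{2T\varphi^2/d}\le0.17Z.$$
For any event $\mathcal E$, data processing gives
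$$\Pr_{\rm real}(\mathcal E)\,\log\frac1{\Pr_{\rm ideal}(\mathcal E)}\le\mathrm{KL}(\text{real}\,\|\,\text{ideal})+\log2.$$
The real escape probability is therefore at most $0.17+(\log2)/3<1/2$.

### D.4. Completing the proof

If the run does not escape, (9) applies to its output. Averaging over $U$ and using (6), some fixed $U$ satisfies
$$\mathrm{OR}(T)\ge\frac{q\theta G}{72\Lambda}\ge\frac{\theta}{2304\,\Lambda^2}\,\mathcal R(T).$$
For a large absolute constant $C$, we have $2304\Lambda^2/\theta\le\Gamma$. Every threshold imposed on $n$, $b$ and $d$ was polynomial, and we take $d_0$ to be the largest of them. ∎
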